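# Complete-Data Simultaneous Inference from Untrusted Synthetic Images: Sharp Thresholds for Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling real and synthetic images is as precise as having complete data when the generator is right, and invalid when it is wrong. Calibrating the synthetic images against real ones restores validity, but the gain is then limited by the residual $R^2$ between them. We show that this trade-off can vanish in simultaneous inference, and we determine when it does in Gaussian image-on-scalar regression. Let $\kappa$ be the fraction of information carried by real images. For every spatial correlation, we construct a simultaneous confidence corridor (SCC) with finite-sample coverage for arbitrary synthetic images. If the generator is right and $\kappa\ge1/2$, its width equals the complete-data width to first order, even when $R^2=0$. For independent voxels and an arbitrarily misspecified generator mean, we find the optimal width at every $\kappa$. The complete-data width is attainable exactly when $\kappa\ge(2+\sqrt2)/8$. Finally, for any symmetric convex acceptance region, we give a necessary and sufficient condition for a valid procedure to reproduce the findings of the pooled analysis. Under this condition, any fixed positive fraction of real images gives complete-data power, uniformly over all alternatives and with no inflation of the level.

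## 1. Introduction

Imaging studies often acquire an expensive modality, such as PET, for only part of a cohort. A generative model can supply the missing images, and Wang, Long, Yu, Gu and Wang (2026) study how to use them in image-on-scalar regression (ISR). Their naive surrogate estimator, SISR, pools the real and synthetic images. Their synthetic surrogate functional regression estimator, SSFR, calibrates the synthetic images against the real ones. Its variance relative to ISR is approximately $1-(1-\pi)R^2$, where $\pi$ is the observed fraction.

The safeguard is costly when $R^2$ is small. In one of their simulations with a correctly specified generator, SISR estimates the intercept with mean integrated squared error $0.0030$, against $0.0138$ for SSFR. Under misspecification the first number becomes $0.5749$. This paper asks whether the cost is necessary. Can a procedure be valid for every generator and still deliver complete-data inference when the generator is right?

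Earlier results point towards a negative answer. Prediction-powered and synthetic-surrogate methods gain only through subject-level correlation (Angelopoulos et al., 2023; McCaw et al., 2024). External data cannot improve on a uniformly most powerful test under strict type I error control (Kopp-Schneider et al., 2020). Recent methods therefore bound the bias (Lin et al., 2026) or relax the level. The test of Bashari et al. (2026), for example, rejects only if a real-data test at the relaxed level also rejects. Adaptation is possible under quadratic loss (Li, 1989; Green and Strawderman, 1991), and confidence balls with possibly biased auxiliary sources are studied in arXiv:2612.13856. Confidence bands, however, cannot adapt in rate (Low, 1997; Genovese and Wasserman, 2008). Side information can raise power in multiple testing (Ignatiadis et al., 2016), but such methods do not provide corridors.

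The difference between observed-data and complete-data corridors is a constant factor, so results on rates leave our question open. The answer depends on a feature of images. A bias large enough to damage simultaneous inference is often large enough for the real images to expose.

We make three contributions. First, we construct a corridor that is valid for arbitrary synthetic images and has complete-data width when the generator is right and half the information is real. Second, for independent voxels we determine the exact optimal width at every observed fraction. Third, for arbitrary spatial dependence and any symmetric convex acceptance region, we characterize when the conclusions of the pooled analysis can be made valid at no asymptotic cost.

Section 2 gives the model, Section 3 the procedures and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplement.

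## 2. Regression with an Untrusted Generator

### 2.1. Model and Assumptions

There are $n$ subjects with covariates $\mathbf X_i\in\mathbb R^{p+1}$. A real image $Y_i$ is observed for the $n_O$ subjects in $\mathcal I_O$, and a synthetic image is supplied for each of the others. Images have $N$ voxels and lie in a linear space of dimension $M$, such as a spline space or the whole voxel space. We condition throughout on the covariates and on $\mathcal I_O$, so missingness may depend on the covariates in any way.

**Assumption A1 (Real images).** For $i\in\mathcal I_O$, $Y_i(\boldsymbol z)=\mathbf X_i^\top\boldsymbol\alpha(\boldsymbol z)+\varepsilon_i(\boldsymbol z)$. The errors are independent centered Gaussian images with a common known covariance, nonsingular on the image space. The design of these subjects has rank $p+1<n_O$.

**Assumption A2 (Synthetic images).** The synthetic images are independent of the errors in A1.

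A generator is *shifted* if its images follow the model in A1 with arbitrary coefficient functions $\boldsymbol\beta$ in place of $\boldsymbol\alpha$. It is *faithful* if in addition $\boldsymbol\beta=\boldsymbol\alpha$. A faithful image need not be correlated with the image it replaces, so $R^2=0$ is allowed. A procedure is *safe* if it has its nominal level for every generator satisfying A2.

### 2.2. Reduction to Two Estimators

Fix a coefficient $\alpha_\ell$. Let $\mathbf X$ and $\mathbf X_O$ be the full and observed design matrices, and put
$$v=\{(\mathbf X^\top\mathbf X)^{-1}\}_{\ell\ell},\qquad v_O=\{(\mathbf X_O^\top\mathbf X_O)^{-1}\}_{\ell\ell},\qquad \kappa=v/v_O .$$
We assume $\kappa<1$. If the two designs have the same second moments, then $\kappa=n_O/n$.

Choose coordinates in which the errors have the standard Gaussian law $\gamma$ on $\mathbb R^M$. The standardized value of an image $x$ at voxel $j$ is then $u_j^\top x$ for a unit vector $u_j$. We write $\|x\|=\max_j|u_j^\top x|$, and $|x|$ for the Euclidean norm.

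Let $\theta=\alpha_\ell/\sqrt v$. Let $A$ and $T$ be its least-squares estimators from the real images and from the pooled images. These are the ISR and SISR estimators. Define $G$ by
$$T=\kappa A+(1-\kappa)G .$$

**Lemma 2.1.** *We have $A=\theta+\xi/\sqrt\kappa$, where $\xi\sim\gamma$ is independent of $G$. The real residuals supply an observable $\xi^*\sim\gamma$ independent of $(A,G)$. Under a shifted generator,*
$$G\sim\mathcal N\{\theta+b,\ (1-\kappa)^{-1}I\}$$
*for a bias $b$, which vanishes if the generator is faithful. There is a submodel of shifted generators in which $(\theta,b)$ is unrestricted, $b=0$ is faithful, and $(A,G)$ is sufficient.*

We write $P_\theta$ for probability under a faithful generator. Under $P_\theta$, $T\sim\mathcal N(\theta,I)$, which is the law of the complete-data estimator.

Fix a level $a\in(0,1/2]$, and define $t$ by $P(\|\xi\|\le t)=1-a$. The complete-data SCC has half-width $t$, and the ISR corridor has half-width $t/\sqrt\kappa$. Limits are taken along sequences of such experiments, with $a$ and $\kappa$ fixed.

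## 3. Safeguarded Procedures

### 3.1. A Corridor Based on a Replica of the Error

Let $\lambda=\max(\kappa,1/2)$, and define
$$\widehat\theta=\lambda A+(1-\lambda)G,\qquad \widehat e=(1-\lambda)(G-A)+\sqrt{(2\lambda-1)/\kappa}\;\xi^* .$$
Whatever the generator does, the observable image $\widehat e$ has the same law as the error $\widehat\theta-\theta$, including its bias. We report
$$u_j^\top\widehat\theta\pm\widehat q,\quad j=1,\dots,N,\qquad \widehat q=\|\widehat e\|+\lambda\sqrt{8\log(1/a)/\kappa}. \tag{1}$$
Computing (1) requires the voxelwise variances but not the spatial correlations. Combining a resampled norm with a concentration term follows Arlot et al. (2010).

### 3.2. Checking the Pooled Analysis

Let $K\subset\mathbb R^M$ be a closed symmetric convex set with $\gamma(K)=1-a$. The pooled analysis reports the region $T+K$ and rejects $\theta=0$ when $T\notin K$. An SCC corresponds to $K=\{x:\|x\|\le t\}$.

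For $0<\eta<1$, define
$$h_\eta(y)=P(y+\sqrt\eta\,\xi\notin K),\qquad \mathcal S(\eta)=\mathrm{Var}\{h_\eta(\sqrt{1-\eta}\,\xi)\}.$$
The tuning constants associated with $\eta$ are
$$r=\left\{\tfrac18\log\frac1{\mathcal S(\eta/2)}\right\}^{1/2},\qquad \epsilon=1/r. \tag{2}$$

**Algorithm 1 (Test).** Take $\eta=\kappa$ and $Z=(1-\kappa)G$. Then $h_\kappa(Z)$ is the conditional size of the pooled test given $G$.

1. If $h_\kappa(Z)\le a+\epsilon$, reject with probability $a/(a+\epsilon)$ when $T\notin K$.
2. Otherwise, let $u=\nabla h_\kappa(Z)/|\nabla h_\kappa(Z)|$, and reject when $\sqrt\kappa\,u^\top A>z_{1-a}$.

Here $z_{1-a}$ is the standard normal quantile. In Step 2 the synthetic images only choose a direction, which is then tested on real images.

**Algorithm 2 (Confidence region, $\kappa>1/2$).** Take $\eta=2-1/\kappa$.

1. If $h_\eta\le a+\epsilon$ throughout the Euclidean ball of radius $r\sqrt\eta$ about $(1-\kappa)(G-A)$, report $T+K$.
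2. Otherwise, report any region based on $A$ whose miss probability is at most $\epsilon$.

## 4. Theoretical Properties

Assumptions A1 and A2 are in force throughout.

### 4.1. The Width of a Valid Corridor

Define
$$s(\kappa)=\begin{cases}\dfrac1{2\sqrt{\kappa(1-\kappa)}},&\kappa\le1/2,\\[2mm] 1,&\kappa\ge1/2.\end{cases}$$

**Theorem 4.1 (Safe corridors for every spatial correlation).** *The corridor (1) has simultaneous coverage at least $1-a$ for every generator and every sample size. Under a shifted generator with bias $b$,*
$$\widehat q\le s(\kappa)\{t+O_P(1)\}+(1-\lambda)\|b\|,$$
*where the $O_P(1)$ term is uniform in $N$, $\kappa$, $\theta$, $b$ and the spatial correlation.*

Suppose that $t\to\infty$ and the generator is faithful. If $\kappa\ge1/2$, the corridor has the complete-data width to first order. If $\kappa<1/2$, it has the width of an ISR corridor based on $4(1-\kappa)$ times as many real images.

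The next theorem determines what any corridor can achieve. It allows data-dependent centers and widths that vary across voxels. Define
$$w(\kappa)=\begin{cases}\dfrac1{2\sqrt{\kappa(1-\kappa)}},&0<\kappa\le1/3,\\[3mm] \dfrac{1+\sqrt{1+1/\kappa}}{2\sqrt2},&1/3\le\kappa\le\kappa_*,\\[3mm] 1,&\kappa_*\le\kappa<1,\end{cases}\qquad\quad \kappa_*=\frac{2+\sqrt2}8\approx0.427 .$$

**Theorem 4.2 (Exact optimal width).** *Suppose that the voxels are independent and $N\to\infty$, so that $t\sim\sqrt{2\log N}$. Consider corridors with coverage at least $1-a$ for every $\theta$ and every shifted generator. Let $\widehat q_{\max}$ denote the largest half-width.*

*(i) For each $w'>w(\kappa)$, there are such corridors with $\sup_\theta P_\theta(\widehat q_{\max}>w't)\to0$.*

*(ii) For each $w'<w(\kappa)$, every sequence of such corridors has*
$$\liminf_{N\to\infty}\ \sup_\theta P_\theta(\widehat q_{\max}>w't)\ge1-a .$$

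In this setting, protection against an arbitrary surrogate coefficient function is free to first order exactly when $\kappa\ge\kappa_*$. Since $s=w$ outside $(1/3,1/2)$, the simple corridor (1) is optimal there. Since $\sqrt\kappa\,w(\kappa)\to1/2$ as $\kappa\to0$, unlimited faithful but untrusted images are worth exactly a fourfold increase in the real sample.

**Remark 4.3 (Combination with SSFR).** In the simulation model of Wang et al. (2026), every subject has a surrogate, and the target and surrogate errors have common covariance $\Sigma$ and cross-covariance $\omega\Sigma$. For known $|\omega|<1$, SSFR has covariance $v_A\Sigma$, where $v_A=v+(1-\omega^2)(v_O-v)$. Its cross-covariance with the surrogate estimator $\widehat\beta_\ell$ is $\omega v\Sigma$. With $c=\omega v/v_A$, the estimator $(\widehat\beta_\ell-c\,\widehat\alpha_\ell^{\rm SSFR})/(1-c)$ is independent of SSFR and is unbiased when $\boldsymbol\beta=\boldsymbol\alpha$. After rescaling, this pair can serve as $(A,G)$. The gains of Theorem 4.1 therefore come in addition to those from $R^2$.

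### 4.2. When the Pooled Analysis Can Be Reproduced

First-order width is a coarse criterion. We now ask for the same discoveries as the pooled analysis, and for the same region. The answer depends on a single number:
$$\Gamma=I-\mathrm{Cov}(\xi\mid\xi\in K),\qquad \Delta(K)=\|\Gamma\|_F ,$$
where $\|\cdot\|_F$ is the Frobenius norm. This number involves neither the generator nor the effects.

**Theorem 4.4 (Necessary and sufficient condition).** *For any sequence of closed symmetric convex sets with $\gamma(K)=1-a$, and any fixed $\kappa\in(0,1)$, the following are equivalent.*

*(i) $\Delta(K)\to0$.*

*(ii) There are safe level-$a$ tests of $\theta=0$ such that*
$$\sup_\theta P_\theta(T\notin K\text{ and the safe test accepts})\to0 .$$

*If $\kappa>1/2$, they are also equivalent to the following.*

*(iii) There are confidence regions $\mathcal C$ with coverage at least $1-a-o(1)$, uniformly over $\theta$ and all generators, such that $\sup_\theta P_\theta(\mathcal C\ne T+K)\to0$.*

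*Algorithms 1 and 2 attain (ii) and (iii). Condition (i) remains necessary if validity is required only for shifted generators. For the SCC with independent voxels, (i) holds but (iii) fails at every $\kappa<1/2$.*

Under (i), the safe test has at least complete-data power, up to $o(1)$, against every effect map. No sparsity is assumed, and $\kappa$ may be arbitrarily small. For a scalar outcome, $\Delta$ is a positive constant and reproduction is impossible.

The proof uses the following bound on the Hermite expansion of a convex set.

**Proposition 4.5.** *There is an absolute constant $C$ such that, for every integer $k\ge1$ and every $\eta\in(0,1)$,*
$$\mathcal S(\eta)\le(Ck)^{6k}\Delta(K)^{1/2}+(1-\eta)^k .$$

In the terminology of Benjamini, Kalai and Schramm (1999), $\Delta\to0$ implies noise sensitivity. Their theorem and its Gaussian version (Keller et al., 2014) use coordinate influences. The matrix $\Gamma$ records, up to a constant factor, the convex influences of De et al. (2026).

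### 4.3. Corridors and Localization

For an SCC, condition (i) follows when the location of the highest noise peak is spread out. Let $J$ maximize $|u_j^\top\xi|$, and let $\lambda_*$ be the largest eigenvalue of $\mathrm E(u_Ju_J^\top)$.

**Proposition 4.6.** *For $K=\{x:\|x\|\le t\}$, we have $\Delta(K)^2\le4(t+1)^3\lambda_*^{1/2}$.*

For a stationary field on a periodic grid with correlation matrix $\Sigma$, we have $\lambda_*=\|\Sigma\|_{\rm op}/N$. It then suffices that the effective rank $N/\|\Sigma\|_{\rm op}$ grow faster than $t^6$. No mixing condition is needed.

A global factor can make the condition fail. With constant correlation $c\in(0,1)$ and common factor $\xi_0$, the maximum equals $\sqrt c\,|\xi_0|+\sqrt{2(1-c)\log N}+o_P(1)$. Conditioning on $K$ then truncates $\xi_0$, so $\Delta\not\to0$.

Localized effects can also be found voxel by voxel, at any $\kappa$. For a set $S$ of voxels, write $\mathrm{gw}(S)=\mathrm E\max_{j\in S}|u_j^\top\xi|$, with $\mathrm{gw}(\emptyset)=0$.

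**Corollary 4.7 (Localization).** *Let $K=\{x:\|x\|\le t\}$, with $\Delta(K)\to0$ and $t\to\infty$. There is a voxelwise procedure with familywise error at most $a$ for every $\theta$ and every generator, and with the following property. For each $\delta>0$, uniformly over $\theta$ whose support $S$ satisfies $\mathrm{gw}(S)\le(1-\delta)\sqrt\kappa\,t$,*
$$\max_jP_\theta\big(|u_j^\top T|>t\text{ and voxel }j\text{ is not declared significant}\big)\to0 .$$

For independent voxels, this covers supports of size up to $N^{\kappa'}$ for any $\kappa'<\kappa$.

## 5. Conclusion and Discussion

The residual $R^2$ measures how much a surrogate reduces the variance of a calibrated estimator. It does not limit what the surrogate can contribute to simultaneous inference. A generator with $R^2=0$ can support complete-data corridors and complete-data power, while the guarantees survive its complete failure. Screening by $R^2$ alone may therefore discard useful generators.

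The results have several limitations. The real errors are Gaussian, and Algorithms 1 and 2 use their full covariance. Assumption A2 requires the generator to be trained on other subjects. The width and power comparisons are asymptotic in the effective number of voxels, and convergence is slow. In particular, the additive term in (1) is not negligible at present scanner resolutions.

The necessity in Theorem 4.4 concerns reproducing decisions. We do not claim that $\Delta\to0$ is necessary merely to match a power function. For $1/3<\kappa<1/2$, the worst-case optimal width over spatial correlations is located only between $w(\kappa)$ and $s(\kappa)$. These differ by about one percent at $\kappa_*$.

---

# Supplement

## A. Technical Proofs

### A.1. Notation and Standard Results

The letters $C$ and $C_0$ denote absolute constants. We write $\|\cdot\|_{S_q}$ for the Schatten norm, and also use $\|\cdot\|_F$ for the Euclidean norm of a tensor. We use Gaussian concentration, Gaussian isoperimetry and Prékopa's theorem on log-concave marginals, together with the following results.

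**(R1)** Let $0<x<1/2$ and $\mu>0$. Suppose either that $x\ge1/4$ and $\mu^2<1/2-x$, or that $x<1/4$ and $\mu<1-\sqrt x$. Then the total variation distance between the $N$-fold products of $\mathcal N(0,1)$ and of
$$(1-N^{x-1})\,\mathcal N(0,1)+N^{x-1}\,\mathcal N(\mu\sqrt{2\log N},1)$$
tends to zero (Ingster, 1997; Donoho and Jin, 2004; Cai et al., 2011).

**(R2)** A law with density proportional to $e^{-U}$, where $\nabla^2U\succ0$, has covariance at most $\mathrm E(\nabla^2U)^{-1}$ (Brascamp and Lieb, 1976).

**(R3)** Label the rows and columns of a matrix by real numbers $\sigma_i$ and $\tau_j$. For $q\ge2$, keeping only the entries with $\sigma_i\ge\tau_j$, or only those with $\sigma_i>\tau_j$, multiplies the $S_q$ norm by at most $Cq$ (Gohberg and Krein, 1970).

**(R4)** For $q\ge2$, matrices $Z_l$ and independent standard normal $x_l$,
$$\Big(\mathrm E\Big\|\sum_l x_lZ_l\Big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\Big\|\Big(\sum_l Z_lZ_l^\top\Big)^{1/2}\Big\|_{S_q},\Big\|\Big(\sum_l Z_l^\top Z_l\Big)^{1/2}\Big\|_{S_q}\Big\}$$
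(Lust-Piquard, 1986; Pisier, 2003). The norms on the right are those of the block row and the block column formed from the $Z_l$.

**(R5)** For $H,B\succeq0$, we have $\|H-B\|_F^2\le\|H^2-B^2\|_{S_1}$ (Powers and Størmer, 1970).

### A.2. The Reduction and the Safe Corridor

*Proof of Lemma 2.1.* Let $c,c_O\in\mathbb R^n$ be the least-squares weights for coefficient $\ell$ in the pooled and observed designs, with $c_O$ padded by zeros. Then $|c|^2=c^\top c_O=v$ and $|c_O|^2=v_O$.

The weights of $\sqrt v\,G$ are $(c-\kappa c_O)/(1-\kappa)$. They are orthogonal to $c_O$ and have squared length $v/(1-\kappa)$. Their restriction to $\mathcal I_O$ lies in the column space of $\mathbf X_O$. Let $\xi^*$ be a contrast of the real images by a unit vector orthogonal to that space. The distributional claims now follow from A1 and A2.

For the submodel, let the mean of the pooled data matrix be $c\,m_1^\top+(c-c_O)m_2^\top$, with $m_1,m_2\in\mathbb R^M$. This mean is linear in the covariates on $\mathcal I_O$ and on its complement, with the same coefficients when $m_2=0$. The map $(m_1,m_2)\mapsto(\theta,b)$ is a linear bijection, and $b$ is a nonzero multiple of $m_2$. The contrasts by $c$ and $c_O$ are sufficient. ∎

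*Proof of Theorem 4.1.* Condition on $G$, and put $y=(1-\lambda)(G-\theta)$. Then
$$\widehat\theta-\theta=y+\frac{\lambda}{\sqrt\kappa}\,\xi,\qquad \widehat e=y+\frac{-(1-\lambda)\xi+\sqrt{2\lambda-1}\,\xi^*}{\sqrt\kappa}.$$
Since $(1-\lambda)^2+2\lambda-1=\lambda^2$, the two images have the same conditional law. Hence $\|\widehat\theta-\theta\|-\|\widehat e\|$ has conditional mean zero. It is a $2\lambda/\sqrt\kappa$-Lipschitz function of $(\xi,\xi^*)$, so Gaussian concentration gives the coverage claim.

Under a shifted generator, $\widehat e-(1-\lambda)b\sim\mathcal N\{0,s(\kappa)^2I\}$, because
$$\lambda^2/\kappa+(1-\lambda)^2/(1-\kappa)=s(\kappa)^2 .$$
In particular $\lambda/\sqrt\kappa\le s(\kappa)$. Concentration gives $\|\xi\|=t+O_P(1)$ uniformly, and the width bound follows. ∎

### A.3. The Exact Optimal Width

Put $L=\sqrt{2\log N}$ and $\rho=\sqrt{(1-\kappa)/\kappa}$. Define
$$D=\sqrt{\kappa(1-\kappa)}\,(G-A),\qquad e=T-\theta,\qquad m=\sqrt{\kappa(1-\kappa)}\,b .$$
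Under a shifted generator, the pairs $(D_j,e_j)$ are independent with laws $\mathcal N\{(m_j,\rho m_j),I_2\}$. A corridor is equivalent to a list of intervals, computed from $(T,D)$, that should contain the $e_j$.

Define
$$\varrho(0)=1,\qquad \varrho(\mu)=\sqrt{1/2-\mu^2}\quad(0<|\mu|\le1/2),\qquad \varrho(\mu)=1-|\mu|\quad(1/2\le|\mu|\le1).$$
Let $\mathcal E$ be the union, over $|\mu|\le1$, of the closed discs with center $(\mu,\rho\mu)$ and radius $\varrho(\mu)$. This compact set describes where $(D_j,e_j)/L$ can lie when the bias is undetectable.

**Lemma A.1.** *The largest distance between two points of $\mathcal E$ with the same first coordinate is $2w(\kappa)$. If $w'<w(\kappa)$, there are points $(z,y_-)$ and $(z,y_+)$ with $y_+-y_->2w'$, the first interior to the unit disc and the second interior to a disc with index $\mu\in[0,1)$.*

*Proof.* Consider discs with indices $\mu_1,\mu_2$, and let $d=|\mu_1-\mu_2|$. The largest vertical distance between their points is
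$$\rho d+\sqrt{\{\varrho(\mu_1)+\varrho(\mu_2)\}^2-d^2},$$
provided the radicand is nonnegative. Otherwise no vertical line meets both. Put $q=\sqrt{\rho^2+2}=\sqrt{1+1/\kappa}$.

If both indices are zero, the distance is $2$.

Suppose the indices are $0$ and $\pm\mu$, with $\mu>0$. For $\mu\ge1/2$ the distance is
$$f_1(\mu)=\rho\mu+2\sqrt{1-\mu},$$
and $f_1$ is an upper bound for every $\mu$, since $\varrho(\mu)\le1-\mu$. For $\mu\le1/2$ we have $(1+\varrho)^2-\mu^2=2(\varrho+1/2)^2$, so the distance is
$$\rho\mu+\sqrt2\,\varrho(\mu)+1/\sqrt2\le(q+1)/\sqrt2 .$$
This is the Cauchy–Schwarz inequality, with equality at $\mu=\rho/(q\sqrt2)$.

If $\rho^2\ge2$, that is, $\kappa\le1/3$, then $f_1$ is maximized at $\mu=1-\rho^{-2}\ge1/2$, with value $\rho+1/\rho=2w(\kappa)$. If $\rho^2\le2$, then $f_1$ decreases on $[1/2,1]$ and $\rho/(q\sqrt2)\le1/2$. The maximum is then $(q+1)/\sqrt2$, which exceeds $2$ exactly when $\kappa<\kappa_*$.

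Finally, suppose neither index is zero. With its value at zero replaced by $1/\sqrt2$, the function $\varrho$ is even and concave, so $\varrho(\mu_1)+\varrho(\mu_2)\le2\varrho(d/2)$. A nonnegative radicand forces $d\le1$. The distance is then at most $\rho d+\sqrt{2-2d^2}\le q$. We have $q\le2$ when $\rho^2\le2$, and $q\le\rho+1/\rho$ always, so $q\le2w(\kappa)$.

At each maximizing pair, both radii and the radicand are positive. Shrinking the radii slightly gives the second claim. ∎

*Proof of Theorem 4.2(i).* Fix a small $\delta$ with $1/\delta$ an integer.

*Step 1 (a check).* For $\mu\in\{\delta,2\delta,\dots,1\}$, put
$$q_\mu=\min(2\mu,1),\qquad p_\mu=2\Phi(-q_\mu L),\qquad S_\mu=\#\{j:|D_j|>q_\mu L\}.$$
These are the counts used in higher criticism (Donoho and Jin, 2004). The check passes if $\max_j|D_j|\le L$ and
$$S_\mu\le Np_\mu+N^{(1-q_\mu^2+\delta)/2}\quad\text{for every }\mu .$$
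Since $Np_\mu\le2N^{1-q_\mu^2}$ and $N\Phi(-L)\to0$, Chebyshev's inequality shows that it passes with probability tending to one when $m=0$.

*Step 2 (biases that are detected).* Call $m$ *small* if $\max_j|m_j|<(1+\delta)L$ and
$$\#\{j:|m_j|\ge\mu L\}\le N^{\varrho(\mu)^2+\delta}\quad\text{at every grid point }\mu .$$
If the first condition fails, then $\max_j|D_j|>L$ with probability tending to one.

Suppose the second fails at $\mu$, and write $\mathrm ES_\mu=Np_\mu+\Lambda$. Every voxel contributes at least $p_\mu$ to this mean, and $\varrho(\mu)^2-(q_\mu-\mu)^2=(1-q_\mu^2)/2$. Hence
$$\Lambda\ge N^{(1-q_\mu^2)/2+\delta-o(1)},\qquad \mathrm{Var}(S_\mu)\le Np_\mu+\Lambda=o(\Lambda^2).$$
The check therefore fails with probability tending to one, uniformly over all $m$ that are not small.

*Step 3 (small biases).* A standard bivariate normal vector has length above $xL$ with probability $N^{-x^2}$. Group the voxels by $\mu L\le|m_j|<(\mu+\delta)L$, for $\mu=0,\delta,\dots,1$. If $m$ is small, then with probability at least $1-(1+1/\delta)N^{-\delta}$ every noise vector in group $\mu$ has length at most $\{\varrho(\mu)^2+2\delta\}^{1/2}L$. On that event, every $(D_j,e_j)/L$ belongs to $\mathcal E_\delta$, the closed neighborhood of $\mathcal E$ of radius $\delta\sqrt{1+\rho^2}+\sqrt{2\delta}$.

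*Step 4 (the corridor).* If the check passes, take as the interval for $e_j/L$ the convex hull of the vertical section of $\mathcal E_\delta$ at $D_j/L$. Otherwise, use the ISR corridor with miss probability $a/2$. By Steps 2 and 3, the total miss probability is at most $a/2+o(1)$, uniformly in $(\theta,m)$. It is thus at most $a$ for large $N$; for the remaining $N$, use ISR.

By compactness and Lemma A.1, the largest diameter of a vertical section of $\mathcal E_\delta$ tends to $2w(\kappa)$ as $\delta\to0$. Step 1 completes the proof. ∎

*Proof of Theorem 4.2(ii).* By Lemma 2.1, it suffices to consider randomized functions of $(T,D)$. Choose $z,y_\pm,\mu$ as in Lemma A.1. First suppose $\mu>0$, and choose $x$ with
$$(z-\mu)^2+(y_+-\rho\mu)^2<x<\varrho(\mu)^2 .$$

*Step 1 (two priors).* Under $\mathbb Q_0$, let $m=0$. Under $\mathbb Q_1$, let the $m_j$ be independent, equal to $\mu L$ with probability $N^{x-1}$ and to zero otherwise. Under both, let $\theta\sim\mathcal N(0,\tau^2I)$ independently.

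For fixed $N$, the total variation distance between the laws of $(\theta+e,D,e)$ and $(\theta,D,e)$ tends to zero as $\tau\to\infty$. Choose $\tau=\tau_N$ large. Up to an error $o(1)$, we may then treat $T$ as independent of $(D,e)$, with the same law under both priors. By (R1), the total variation distance between the two laws of $(T,D)$ tends to zero.

*Step 2 (ambiguous voxels).* Work under $\mathbb Q_1$, and let $\mathcal J=\{j:|D_j-zL|\le1\}$. With probability tending to one, $|\mathcal J|\ge N^{1-z^2-o(1)}$. For $j\in\mathcal J$, the posterior odds of $m_j\ne0$ are $N^{x-1+2\mu z-\mu^2+o(1)}$. They tend to zero, because $x<(1-\mu)^2$ and $z<1$. Therefore
$$\mathbb Q_1(|e_j-y_-L|\le1\mid D)\ge N^{-y_-^2-o(1)},$$
$$\mathbb Q_1(|e_j-y_+L|\le1\mid D)\ge N^{x-1+z^2-(z-\mu)^2-(y_+-\rho\mu)^2-o(1)} .$$
Let $p_N$ be the smaller bound. Our choices, together with $z^2+y_-^2<1$, give $p_N|\mathcal J|\to\infty$ in probability.

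*Step 3 (coverage).* For large $N$, an interval of length at most $2w't$ is disjoint from one of these two windows. The $e_j$ are independent given $D$. A corridor with $\widehat q_{\max}\le w't$ therefore has conditional coverage at most $(1-p_N)^{|\mathcal J|}$, which tends to zero in probability. Validity implies $\mathbb Q_1(\widehat q_{\max}\le w't)\le a+o(1)$. By Step 1 the same holds under $\mathbb Q_0$, which is a mixture of the $P_\theta$.

If $\mu=0$, take $\mathbb Q_1=\mathbb Q_0$. The two conditional probabilities are then $N^{-y_\pm^2+o(1)}$, and the same argument applies. ∎

### A.4. The Hermite Bound

The aim is to write a Gaussian multilinear form as a sum of bilinear forms whose random coefficient matrices are controlled on one side by a fixed matrix. We first treat one Gaussian vector.

**Lemma A.2.** *Let $\nu\ge2$, and let $\mathsf T(x)=\sum_lx_l\mathsf T_l$ be a matrix depending linearly on a standard Gaussian vector $x$. There are linear matrix functions $\mathsf L,\mathsf R$ with $\mathsf T=\mathsf L+\mathsf R$, and a function $\zeta(x)$ with $\|\zeta\|_{L^2}\le C\nu^{3/2}$, such that for all $x$ and all orthogonal projections $Q$,*
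$$\|Q\mathsf L(x)\|_F\le\zeta(x)\|Q\mathsf T\|_F^{1-1/\nu}\|\mathsf T\|_F^{1/\nu},\qquad \|\mathsf R(x)Q\|_F\le\zeta(x)\|\mathsf TQ\|_F^{1-1/\nu}\|\mathsf T\|_F^{1/\nu}.$$
*Here $\|Q\mathsf T\|_F^2=\sum_l\|Q\mathsf T_l\|_F^2$, and similarly for the other norms.*

*Proof.* Normalize $\|\mathsf T\|_F=1$. Put $\sigma=\sum_l\mathsf T_l\mathsf T_l^\top$ and $\tau=\sum_l\mathsf T_l^\top\mathsf T_l$. Work in their eigenbases, with eigenvalues $\sigma_i$ and $\tau_j$, and discard the null spaces. Let $\mathsf L_l$ keep the entries of $\mathsf T_l$ with $\sigma_i\ge\tau_j$, and let $\mathsf R_l$ keep the others. Set $s=1/2-1/(2\nu)$ and $Z_l=\sigma^{-s}\mathsf L_l$.

The block row of the matrices $\sigma^{-s}\mathsf T_l$ has $S_{2\nu}$ norm $(\mathrm{tr}\,\sigma)^{1/(2\nu)}=1$. By (R3), the block row of the $Z_l$ has norm at most $C\nu$.

The block column of the matrices $\mathsf T_l\tau^{-s}$ also has norm one. The block column of the $Z_l$ is obtained from it by the same truncation, followed by entrywise multiplication by
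$$e^{-s|\log\sigma_i-\log\tau_j|}=\mathrm E\big(\sigma_i^{\,\mathrm isY}\tau_j^{-\mathrm isY}\big),$$
where $Y$ is standard Cauchy. This multiplication is an average of left and right multiplications by unitary matrices, so it is a contraction on $S_{2\nu}$.

By (R4), $\zeta_{\mathsf L}(x)=\|\sum_lx_lZ_l\|_{S_{2\nu}}$ has $L^2$ norm at most $C\nu^{3/2}$. Hölder's inequality gives
$$\|Q\mathsf L(x)\|_F\le\|Q\sigma^s\|_{S_{1/s}}\,\zeta_{\mathsf L}(x).$$
Jensen's inequality, applied in an eigenbasis of $Q\sigma^{2s}Q$ on the range of $Q$, gives
$$\|Q\sigma^s\|_{S_{1/s}}^{1/s}=\mathrm{tr}(Q\sigma^{2s}Q)^{1/(2s)}\le\mathrm{tr}(Q\sigma)=\|Q\mathsf T\|_F^2 .$$
This proves the first bound. Transposition gives the second, with a function $\zeta_{\mathsf R}$. Take $\zeta=\zeta_{\mathsf L}+\zeta_{\mathsf R}$. ∎

For a tensor $\mathsf T$, let $Q_i\mathsf T$ denote the result of applying $Q$ in slot $i$. The elimination order in the next proof was suggested by pendant-pair arguments for cut functions (Queyranne, 1998).

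**Lemma A.3.** *Let $\mathsf T$ have order $k\ge2$, let $o$ be one of its slots, and put $\vartheta=(1-1/\nu)^{k-2}$. For independent standard Gaussian vectors $x_1,\dots,x_k$,*
$$\mathsf T(x_1,\dots,x_k)=\sum_{i\ne o}\sum_{j\ne i}x_i^\top\mathsf M_{ij}x_j ,$$
*where $\mathsf M_{ij}$ depends only on the vectors other than $x_i$ and $x_j$. There is a function $\zeta$ of the vectors, with $\|\zeta\|_{L^2}\le(k-1)!\,(C_0\nu^{3/2})^{k-2}$, such that pointwise, for all orthogonal projections $Q$,*
$$\|Q\mathsf M_{ij}\|_F\le\zeta\,\|Q_i\mathsf T\|_F^{\vartheta}\|\mathsf T\|_F^{1-\vartheta}.$$

*Proof.* For $k=2$, take the matrix $\mathsf T$ itself and $\zeta=1$.

Let $k\ge3$, and relabel so that $o=k$. For $1\le j\le k-2$, regard the contraction $\mathsf T(x_k)$ as a matrix with row slots $1,\dots,j$ and column slots $j+1,\dots,k-1$. Lemma A.2 gives $\mathsf T=\mathsf L_j+\mathsf R_j$. Also set $(\mathsf L_0,\mathsf R_0)=(\mathsf T,0)$ and $(\mathsf L_{k-1},\mathsf R_{k-1})=(0,\mathsf T)$. Define
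$$\mathsf T^u=\mathsf L_{u-1}-\mathsf L_u=\mathsf R_u-\mathsf R_{u-1},\qquad u=1,\dots,k-1 .$$
These tensors sum to $\mathsf T$. Use the first expression when $i<u$ and the second when $i>u$. For every remaining slot $i\ne u$, this gives
$$\|Q_i\mathsf T^u(x_k)\|_F\le\zeta_u(x_k)\|Q_i\mathsf T\|_F^{1-1/\nu}\|\mathsf T\|_F^{1/\nu},\qquad \|\zeta_u\|_{L^2}\le C_0\nu^{3/2}. \tag{A.1}$$
In particular, $\|\mathsf T^u(x_k)\|_F\le\zeta_u\|\mathsf T\|_F$.

Given $x_k$, apply the induction hypothesis to $\mathsf T^u(x_k)$, with $u$ as the excluded slot. Call the resulting matrices $\mathsf M_{ij}^u$ and the bounding function $\zeta^u$. Only slots $i\ne u$ occur as first indices, so (A.1) applies to all of them. Thus $\mathsf M_{ij}=\sum_{u\ne i}\mathsf M^u_{ij}$, with $\mathsf M_{ik}=0$, satisfies the required bound with $\zeta=\sum_u\zeta_u\zeta^u$. The bound on $\|\zeta\|_{L^2}$ follows by conditioning on $x_k$. The construction uses only Borel functions of matrices, so it is measurable. ∎

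*Proof of Proposition 4.5.* Let $W_k$ be the squared $L^2(\gamma)$ norm of the degree-$k$ Hermite component of $\mathbf 1_K$. Then
$$\mathcal S(\eta)=\sum_{k\ge1}(1-\eta)^kW_k,\qquad W_1=0,\qquad \sum_kW_k\le1 .$$
It suffices to prove $W_k\le(Ck)^{6k}\Delta^{1/2}$ for $k\ge2$, and then enlarge $C$.

*Step 1 (two positive matrices).* Put $g(x)=P\{(x+\xi)/\sqrt2\in K\}$ and $V=-\log g$. Differentiating the Gaussian density gives
$$\nabla g=\mathrm E(\mathbf 1\,\xi),\qquad \nabla^2g=\mathrm E\{\mathbf 1\,(\xi\xi^\top-I)\},$$
where $\mathbf 1$ is the indicator of the event defining $g$. Bessel's inequality yields $|\nabla g|^2\le g$ and $\|\nabla^2g\|_F^2\le2$. The matrix $I-\nabla^2V$ is a conditional covariance, and $V$ is convex by Prékopa's theorem. Hence $0\preceq\nabla^2V\preceq I$. Write
$$\nabla^2g=H_+-H_-,\qquad H_+=\nabla g\nabla g^\top/g,\qquad H_-=g\,\nabla^2V .$$
Both matrices are positive semidefinite, with Frobenius norm at most $3$.

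The probability measure $g\,d\gamma/(1-a)$ has mean zero and covariance $I-\Gamma/2$. Apply (R2) and the inequality $(1+h)^{-1}\le1-h/2$ on $[0,1]$. This gives $\mathrm E_\gamma H_-\preceq(1-a)\Gamma$, and in particular $\Gamma\succeq0$. Since $\mathrm E_\gamma\nabla^2g=-(1-a)\Gamma/2$,
$$0\preceq\mathrm E_\gamma H_\pm\preceq\Gamma . \tag{A.2}$$

*Step 2 (reduction to the Hessian).* We have $W_k=2^k\|\mathrm E_\gamma\nabla^kg\|_F^2/k!$. We may assume this is nonzero. Let $\mathsf T$ be the symmetric tensor $\mathrm E_\gamma\nabla^kg$, normalized to have norm one. Apply Lemma A.3 with $\nu=2k$, so that $\vartheta\ge1/2$.

Put $X=k^{-1/2}\sum_ix_i$. Compute $\mathrm E\{g(X)\mathsf T(x_1,\dots,x_k)\}$ by Gaussian integration by parts, first in all $k$ vectors, and then in $x_i$ and $x_j$ term by term. We obtain
$$k^{-k/2}\|\mathrm E_\gamma\nabla^kg\|_F=k^{-1}\sum_{i,j}\mathrm E\langle\nabla^2g(X),\mathsf M_{ij}\rangle . \tag{A.3}$$

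*Step 3 (bounding each term).* Let $B\succeq0$ be the square root of the Gram matrix of $\mathsf T$ in one slot. By symmetry it is the same for every slot. It is deterministic, with $\|B\|_F=1$ and $\|Q_i\mathsf T\|_F=\|QB\|_F$.

Let $H$ be $H_+(X)$ or $H_-(X)$, and let $Q$ project onto the positive spectral subspace of $H^2-B^2$. This is the choice used in quantum hypothesis testing (Audenaert et al., 2007). By (R5),
$$\|(I-Q)H\|_F^2+\|QB\|_F^2=\tfrac12\big(\mathrm{tr}H^2+\mathrm{tr}B^2-\|H^2-B^2\|_{S_1}\big)\le\mathrm{tr}(HB).$$
Since $\mathrm{tr}(HB)\le3$, Lemma A.3 now gives
$$|\langle H,\mathsf M_{ij}\rangle|\le\|H\|_F\|Q\mathsf M_{ij}\|_F+\|(I-Q)H\|_F\|\mathsf M_{ij}\|_F\le5\zeta\,\{\mathrm{tr}(HB)\}^{1/4}.$$
By (A.2), $\mathrm E\,\mathrm{tr}(HB)\le\Delta$. Hölder's inequality and (A.3) therefore yield
$$\|\mathrm E_\gamma\nabla^kg\|_F\le10\,k^{k/2+1}\|\zeta\|_{L^2}\Delta^{1/4}\le(Ck)^{3k}\Delta^{1/4},$$
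which is the required bound. ∎

### A.5. Reproducing the Pooled Analysis

**Lemma A.4.** *Let $y\sim\mathcal N\{0,(1-\eta)I\}$, with $r$ and $\epsilon$ as in (2). With probability at least $1-r^2e^{-6r^2}$, we have $h_\eta\le a+\epsilon$ throughout the ball of radius $r\sqrt\eta$ about $y$.*

*Proof.* Let $y'\sim\mathcal N(0,\eta I/2)$ be independent of $y$. Then $h_\eta(y+d)=\mathrm E\{h_{\eta/2}(y+d+y')\mid y\}$. If $|d|\le r\sqrt\eta$, the likelihood ratio of $y'+d$ to $y'$ has second moment at most $e^{2r^2}$. The Cauchy–Schwarz inequality gives
$$\sup_{|d|\le r\sqrt\eta}\{h_\eta(y+d)-a\}^2\le e^{2r^2}\,\mathrm E\big[\{h_{\eta/2}(y+y')-a\}^2\mid y\big].$$
The right side has mean $e^{2r^2}\mathcal S(\eta/2)=e^{-6r^2}$. Apply Markov's inequality. ∎

*Proof of Theorem 4.4.* If $\Delta\to0$, Proposition 4.5 gives $r\to\infty$ for every fixed $\eta$.

*Step 1 ((i) implies (ii)).* The function $1-h_\kappa$ is positive and log-concave, and $\inf h_\kappa\le a$. Hence $\nabla h_\kappa(Z)\ne0$ whenever $h_\kappa(Z)>a$, and Algorithm 1 is well defined. Log-concavity also gives
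$$h_\kappa(y')<h_\kappa(Z)\quad\Longrightarrow\quad u^\top(y'-Z)<0 . \tag{A.4}$$
When $\theta=0$, we have $T=Z+\sqrt\kappa\,\xi$. Each branch of the algorithm then has conditional size at most $a$ given $G$, so the test is safe.

Under $P_\theta$, write $Z=(1-\kappa)\theta+y$, where $y\sim\mathcal N\{0,(1-\kappa)I\}$. Suppose that the event of Lemma A.4 holds and the second branch is used. Taking $y'=y+r\sqrt\kappa\,u$ in (A.4) gives $(1-\kappa)u^\top\theta>r\sqrt\kappa$. Given $G$, the statistic $\sqrt\kappa\,u^\top A$ is therefore normal with variance one and mean at least $\kappa r$.

The first branch discards a pooled rejection with probability at most $\epsilon/a$. Thus, for every $\theta$,
$$P_\theta(T\notin K\text{ and the test accepts})\le\frac1{ar}+r^2e^{-6r^2}+\Phi(z_{1-a}-\kappa r)\to0 .$$

*Step 2 ((i) implies (iii)).* Condition on $G$. Put $y=(1-\kappa)(G-\theta)$ and $\sigma=(1-\kappa)/\sqrt\kappa$. Then
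$$T-\theta=y+\sqrt\kappa\,\xi,\qquad (1-\kappa)(G-A)=y-\sigma\xi,\qquad \sigma^2+\eta=\kappa .$$
The conditional miss probability of $T+K$ is thus $\mathrm E\,h_\eta(y-\sigma\xi)$. If this is at most $a+2\epsilon$, Algorithm 2 misses with probability at most $a+3\epsilon$.

Otherwise, the set $\{\xi:h_\eta(y-\sigma\xi)>a+\epsilon\}$ has measure at least $\epsilon$. The algorithm reports $T+K$ only if $\xi$ is at distance at least $r\sqrt\eta/\sigma$ from this set. By Gaussian isoperimetry, its miss probability is then at most
$$\Phi(z_{1-\epsilon}-r\sqrt\eta/\sigma)+\epsilon\to0,$$
because $z_{1-\epsilon}=O(\sqrt{\log r})$. Both bounds are uniform in $G$ and $\theta$.

Under $P_\theta$, we have $(1-\kappa)(G-A)\sim\mathcal N\{0,(1-\eta)I\}$. Lemma A.4 shows that $T+K$ is reported with probability tending to one, uniformly in $\theta$.

*Step 3 (necessity).* Suppose that $\Delta\ge\delta>0$ along a subsequence. Let $B=\tau\Gamma/\Delta\succeq0$, where $0<\tau\le1/2$. The likelihood ratio of $\mathcal N(0,I+B)$ to $\gamma$ has second moment
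$$\det(I-B^2)^{-1/2}=1+\tau^2/2+O(\tau^4).$$
Its degree-two Hermite component is $(x^\top Bx-\mathrm{tr}B)/2$, with squared norm $\tau^2/2$. The components of higher degree therefore have total norm $O(\tau^2)$, with an absolute constant.

Let $\mathbb Q$ be the mixture of shifted generators with $\theta=0$ and $b\sim\mathcal N\{0,B/(1-\kappa)\}$. Under $\mathbb Q$, we have $\sqrt{1-\kappa}\,G\sim\mathcal N(0,I+B)$, so $\mathbb Q$ is contiguous to $P_0$. Also $T\sim\mathcal N\{0,I+(1-\kappa)B\}$. The preceding expansion gives
$$\mathbb Q(T\notin K)=a+\tfrac12(1-a)(1-\kappa)\tau\Delta+O(\tau^2).$$
For a small fixed $\tau$, this is at least $a+c$ with $c>0$ fixed.

By contiguity, a test as in (ii) rejects with $\mathbb Q$-probability at least $a+c-o(1)$. A region as in (iii) misses with at least that probability. Either conclusion contradicts validity for shifted generators.

*Step 4 (the threshold $1/2$).* For independent voxels, (i) follows from Proposition 4.6 with $\lambda_*=1/N$. If $\kappa<1/2$, then $\rho>1$. Use the two priors of Section A.3, with $1/\rho<\mu<1$ and $0<x<\varrho(\mu)^2$. The total variation distance between the laws of the data tends to zero. Under (iii), $\mathcal C=T+K$ with $\mathbb Q_1$-probability tending to one. But under $\mathbb Q_1$, with probability tending to one, some voxel has $e_j=\rho\mu L+O_P(1)>t$. The coverage therefore tends to zero. ∎

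### A.6. The Peak Criterion and Localization

*Proof of Proposition 4.6.* We may assume that the vectors $\pm u_j$ are distinct. Let $\gamma^+$ be Gaussian surface measure on $\partial K$, and let $\mathbf n$ be the outer normal. The divergence theorem gives
$$(1-a)\Gamma=\int_{\partial K}\mathbf n\,x^\top d\gamma^+ .$$

Following Nazarov (2003), move each facet outwards by $(x,s)\mapsto x+s\mathbf n$, $s>0$. The resulting sets are disjoint and lie outside $K$, and $u_J=\pm\mathbf n$ on each of them. The Gaussian density is multiplied by $e^{-st-s^2/2}$. The integral of this factor over $s>0$ is at least $1/(t+1)$, and the probability density proportional to it has second moment at most one. For a unit vector $d$, it follows that
$$\gamma^+(\partial K)\le a(t+1),\qquad \int(d^\top\mathbf n)^2d\gamma^+\le\lambda_*(t+1),\qquad \int(d^\top x)^2d\gamma^+\le4(t+1).$$
The last bound uses $|d^\top x|\le|d^\top(x+s\mathbf n)|+s$.

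Since $\mathbf n^\top x=t$ on $\partial K$, the first bound gives $(1-a)\,\mathrm{tr}\,\Gamma\le at(t+1)$. The other two give $(1-a)\|\Gamma\|_{\rm op}\le2(t+1)\lambda_*^{1/2}$. Now use $\Gamma\succeq0$, so that $\Delta^2\le\|\Gamma\|_{\rm op}\,\mathrm{tr}\,\Gamma$, and $a\le1/2$. ∎

*Proof of Corollary 4.7.* Take $r$ from (2) with $\eta=\kappa$, and put $\epsilon'=\max(1/r,1/t)$. Call a set $S'$ of voxels *admissible* if
$$P\Big(\max_{j\notin S'}|u_j^\top(Z+\sqrt\kappa\,\xi)|>t\ \Big|\ G\Big)\le a+\epsilon' .$$
The set of all voxels is admissible. Let $\widehat S$ minimize $\mathrm{gw}$ over admissible sets. Declare a voxel $j\notin\widehat S$ significant if $|u_j^\top T|>t$. Declare $j\in\widehat S$ significant if
$$\sqrt\kappa\,|u_j^\top A|>\mathrm{gw}(\widehat S)+\sqrt{2\log(1/\epsilon')}. \tag{A.5}$$
Given $G$, admissibility and Gaussian concentration bound the familywise error by $a+2\epsilon'$. Discarding all declarations with probability $2\epsilon'/(a+2\epsilon')=o(1)$ reduces it to $a$.

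Under $P_\theta$, the coordinates of $Z$ outside the support $S$ do not involve $\theta$. By Lemma A.4, $S$ is therefore admissible with probability tending to one. On that event, the threshold in (A.5) is at most $(1-\delta)\sqrt\kappa\,t+o(t)$.

If $|u_j^\top\theta|\le(1-\delta/2)t$, then $P_\theta(|u_j^\top T|>t)\to0$. Otherwise $\sqrt\kappa\,|u_j^\top A|\ge(1-\delta/2)\sqrt\kappa\,t-O_P(1)$, so (A.5) holds with probability tending to one. Both statements are uniform in $j$ and $\theta$. ∎
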